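# Exact core-set sizes for Kullback-Leibler, Itakura-Saito and power Bregman balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen approximate the smallest enclosing Bregman ball of a dataset by averaging a few of its points. For the main divergences they consider, we determine exactly how many of $n$ points are needed, in the worst case over the data and the dimension, to retain a fraction $1-\varepsilon$ of the radius. Our main result is a sharp Jung-type inequality for Kullback-Leibler balls whose center is the second argument: some $k$ points always retain a fraction $\log k/\log n$ of the radius, and the vertices of the simplex allow no more. Equivalently, the capacity of a finite channel restricted to its best $k\ge2$ inputs, divided by $\log k$, is nonincreasing in $k$. The exact core-set size is thus $\lceil n^{1-\varepsilon}\rceil$. With the center as first argument, it is $1+\lceil(1-\varepsilon)(n-1)\rceil$ for the Itakura-Saito and the unnormalized Kullback-Leibler divergences, and no separable divergence is worse. For the power divergence of order $p\ge2$ on the positive orthant, again with the center as first argument, the worst case over all $n$ is $\lceil\varepsilon^{1-p}\rceil$.

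## 1 Introduction

Take a set $\mathcal S$ of $n$ points in dimension $d$, and the smallest ball that contains it. There are two ways to ask how much of $\mathcal S$ this ball depends on:

(1.) How many points of $\mathcal S$ are needed to force its *whole* radius?

(2.) How many are needed to force a *fraction* $1-\varepsilon$ of its radius?

Helly's theorem answers (1.) with $d+1$. A subset that achieves (2.) is called an $\varepsilon$-core-set. For the squared Euclidean distance, Jung's theorem and its extension by Henk [9] show that the regular simplex is the worst dataset, so that $\lceil1/\varepsilon\rceil$ points suffice in every dimension [1, 3]. Small core-sets underlie the Bădoiu-Clarkson algorithm, which adds one point to an average at each step.

Nock and Nielsen [11] carried this algorithm over to Bregman divergences, in two versions named MBC and BBC. In their experiments on the Itakura-Saito and Kullback-Leibler (KL) divergences, the error of BBC stayed below the Euclidean bound, and ten support points were nearly always enough. They took this as evidence for a general approximation guarantee. The answer to (2.) limits any such guarantee, since a dual solution supported on $k$ points certifies no more than the radius of those points.

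Several partial answers are known. Frank-Wolfe methods produce core-sets for Bregman balls [10], but their standard analysis [5] involves a curvature constant which, for these divergences, is unbounded near the boundary of the domain. Brandenberg and König [3] obtain sharp bounds for homothets of a fixed convex body, a setting that does not include these balls. For KL with the center as second argument, the radius is the capacity of a channel, and (2.) is the problem of selecting input symbols. Egger *et al.* [6] show that this problem is not submodular, and give an additive bound on the loss that depends on the entries of the channel.

Closest to our work is an entropy inequality of Bristiel and Caputo [4, Theorem 1.1]; see also Gu and Polyanskiy [8] for the case $k=n-1$. It yields the constant $\log k/\log n$ when the optimal Lagrange multipliers are *uniform*. In general they are not, and uniform weights may capture only a vanishing fraction of the radius.

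In this paper, we exhibit worst datasets for the divergences of Table 1 and prove that no others are worse. The examples are simple, and the work lies in the matching inequalities. The main one, Theorem 3, gives the constant $\log k/\log n$ for every dataset and all $2\le k\le n$. Section 2 fixes the definitions. Section 3 treats the cases that yield to classical tools, Section 4 proves the main result, and Section 5 concludes.

| divergence | center | least value of $r_k/r$ | worst-case core-set size |
|---|---|---|---|
| $L_2^2$ (known [3, 9]) | either | $1-1/k$ | $\lceil 1/\varepsilon\rceil$ |
| power, $p\ge2$ | left | $1-k^{-1/(p-1)}$ | $\lceil\varepsilon^{1-p}\rceil$ |
| KL | right | $\log k/\log n$ | $\lceil n^{1-\varepsilon}\rceil$ |
| KL | left | $(k-1)/(n-1)$ | $1+\lceil(1-\varepsilon)(n-1)\rceil$ |
| Itakura-Saito | either | $(k-1)/(n-1)$ | $1+\lceil(1-\varepsilon)(n-1)\rceil$ |

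**Table 1.** Here $r_k$ is the largest radius of $k$ of the points, and $0<\varepsilon<1$. The least value is an infimum over all dimensions and datasets, and in the first two rows also over $n$. In the last four rows, points and centers range over the positive orthant.

## 2 Definitions

Logarithms are natural, and $x_{ij}$ is coordinate $j$ of $\mathbf x_i$. For $G$ strictly convex and differentiable on an open convex set, let
$$D_G(\mathbf x,\mathbf y)=G(\mathbf x)-G(\mathbf y)-\langle\mathbf x-\mathbf y,\nabla G(\mathbf y)\rangle .$$
The *radius* of $\mathcal S=\{\mathbf x_1,\dots,\mathbf x_n\}$ is $r=\min_{\mathbf y}\max_iD_G(\mathbf x_i,\mathbf y)$. We write $r_k$ for the largest radius of a subset of at most $k$ points. An *$\varepsilon$-core-set* is a subset of radius at least $(1-\varepsilon)r$. We call $G$ *separable* if it is a sum of functions of one coordinate each, on a product of intervals.

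For a separable generator $F$ and data $\mathbf s_i$, this covers both kinds of balls in [11]. The *right-centered* balls $\{\mathbf s:D_F(\mathbf s,\mathbf c)\le r\}$ correspond to $G=F$ and $\mathbf x_i=\mathbf s_i$. The *left-centered* balls $\{\mathbf s:D_F(\mathbf c,\mathbf s)\le r\}$ correspond to the Legendre conjugate $G=F^*$ and $\mathbf x_i=\nabla F(\mathbf s_i)$.

For a probability vector $\boldsymbol\alpha$, the dual objective is
$$J(\boldsymbol\alpha)=\sum_i\alpha_iG(\mathbf x_i)-G\Big(\sum_i\alpha_i\mathbf x_i\Big).$$
The first part of the next Lemma is the duality used in [11].

**Lemma 1.** *Let $\boldsymbol\alpha$ maximize $J$, and let $\mathbf y=\sum_i\alpha_i\mathbf x_i$. Then $J(\boldsymbol\alpha)=r$, and $D_G(\mathbf x_i,\mathbf y)=r$ whenever $\alpha_i>0$. If $\alpha_i<1$, then*
$$r_{n-1}\ge r-L_i,\qquad\text{where } L_i=D_G(\mathbf y^{(i)},\mathbf y),\quad \mathbf y^{(i)}=\frac{\mathbf y-\alpha_i\mathbf x_i}{1-\alpha_i}. \tag{1}$$

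*Proof.* For any weights $\boldsymbol\beta$ and any point $\mathbf y'$, expanding the definitions gives the identity [2]
$$\sum_i\beta_iD_G(\mathbf x_i,\mathbf y')=J(\boldsymbol\beta)+D_G\Big(\sum_i\beta_i\mathbf x_i,\mathbf y'\Big).$$
Hence $r\ge J(\boldsymbol\beta)$. Next, $\partial J/\partial\alpha_i$ equals $D_G(\mathbf x_i,\mathbf y)$ plus a term independent of $i$. So all points with $\alpha_i>0$ are farthest from $\mathbf y$. By the identity their common divergence is $J(\boldsymbol\alpha)$, which is therefore $r$. For (1), take $\mathbf y'=\mathbf y$, and obtain $\boldsymbol\beta$ from $\boldsymbol\alpha$ by deleting $\alpha_i$ and renormalizing. □

When $G$ extends continuously to the boundary of its domain, so does $\max J$. We then use boundary points in examples, as limits of interior ones.

## 3 Separable divergences

### 3.1 The worst separable divergences

The two non-Euclidean divergences tested in [11] turn out to be extremal.

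**Theorem 1.** *If $G$ is separable, then $r_k\ge\frac{k-1}{n-1}\,r$ for $2\le k\le n$. The constant is best possible for left-centered KL balls, and for Itakura-Saito balls of either kind.*

*Proof.* We use the weighted form of Popoviciu's inequality [13],
$$\sum_i(1-\alpha_i)L_i\le\sum_i\alpha_iD_G(\mathbf x_i,\mathbf y), \tag{2}$$
and recall its proof. Work in one coordinate, translated so that $y=0$. The function $D_G(\cdot,0)$ is a positive mixture of the functions $t\mapsto(\pm t-s)_+$ with $s\ge0$, and by symmetry it suffices to treat $(t-s)_+$. Let $I=\{i:y^{(i)}>s\}$. If $I$ is nonempty, then
$$\sum_{i\in I}(1-\alpha_i)(y^{(i)}-s)=\sum_{i\notin I}\alpha_ix_i-s\sum_{i\in I}(1-\alpha_i)\le\sum_{i\notin I}\alpha_i(x_i-s),$$
which proves (2). Its right side is $r$, so some $L_i$ is at most $r/(n-1)$. Thus $r_{n-1}\ge\frac{n-2}{n-1}r$, and we iterate.

For sharpness, take $d=n$. Let $\mathbf s_i$ have coordinate $i$ equal to $\delta$ and all others equal to $1$. By symmetry and concavity, uniform weights are optimal on every subset. For left-centered KL balls, $G=\sum_je^{x_j}$, and
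$$r_k=k-1+\delta-k\delta^{1/k}\longrightarrow k-1\qquad(\delta\to0).$$
For left-centered Itakura-Saito balls,
$$r_k=k\log\frac{k-1+1/\delta}{k}-\log\frac1\delta=(k-1)\log\frac1\delta+O(1).$$
Inverting all coordinates exchanges the two kinds of Itakura-Saito balls. □

The same data limit the algorithms directly. With parameter $T$, both BBC and MBC return $\mathbf c=(\nabla F)^{-1}(\sum_i\beta_i\nabla F(\mathbf s_i))$ with at most $T$ nonzero weights. If $T<d$, then $c_j=1$ for some $j$. So $D_F(\mathbf c,\mathbf s_j)$ is at least $\log(1/\delta)-1$ for KL, and at least $1/\delta-\log(1/\delta)-1$ for Itakura-Saito. For $T<d$, neither algorithm has a bounded approximation ratio on either divergence.

### 3.2 Power means

Let $F(\mathbf s)=\sum_js_j^p/p$ on the positive orthant, with $p\ge2$. Left-centered balls correspond to $G(\mathbf x)=\sum_jx_j^q/q$, where $q=p/(p-1)\in(1,2]$. Here Maurey's sampling argument [12] gives the exact constant.

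**Theorem 2.** *For this $G$, we have $r_k\ge(1-k^{1-q})r$ for all $k\ge1$. No larger constant holds for all $n$ and $d$.*

*Proof.* For a bounded random variable $U\ge0$, let $\Delta(U)=\mathbb EU^q-(\mathbb EU)^q$. For $v\ge0$, the function $t^q-(t+v)^q$ is convex, so $\Delta(U+v)\le\Delta(U)$. Conditioning on an independent $V\ge0$ gives
$$\Delta(U+V)\le\Delta(U)+\Delta(\mathbb EU+V)\le\Delta(U)+\Delta(V).$$
Hence the mean $\bar U$ of $k$ independent copies of $U$ satisfies $\Delta(\bar U)\le k^{1-q}\Delta(U)$.

Draw $k$ points independently from the optimal $\boldsymbol\alpha$, and let $\boldsymbol\beta$ be their empirical distribution. Summing over the coordinates gives $\mathbb EJ(\boldsymbol\beta)\ge r-k^{1-q}r$. For the $n$ unit vectors, $r_k=(1-k^{1-q})/q$, and $r\to1/q$ as $n\to\infty$. □

## 4 Right-centered Kullback-Leibler balls

These balls appear in the conclusion of [11]. Throughout this Section,
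$$\varphi(t)=t\log t-t+1,\qquad G(\mathbf x)=\sum_j\varphi(x_j),\qquad D_G(\mathbf x,\mathbf y)=\sum_jy_j\,\varphi(x_j/y_j).$$
The points are positive vectors, not necessarily normalized.

**Theorem 3.** *For any $n$ points and $2\le k\le n$,*
$$r_k\ge\frac{\log k}{\log n}\,r .$$
*The constant is best possible, even for probability vectors.*

For the unit vectors, $J$ is the Shannon entropy, so $r_k=\log k$. This gives the last assertion. More generally, when the points are the rows of a channel, $J$ is the mutual information. Applying the Theorem to the best $k+1$ inputs gives the following.

**Corollary 1.** *Let $C_k$ be the largest capacity obtainable from at most $k$ inputs of a finite channel. Then $C_k/\log k$ is nonincreasing for $k\ge2$.*

A channel with $d$ outputs attains its capacity $C$ on $d$ inputs [7, Section 4.5]. Thus $C_k\ge C\log k/\log d$ for $2\le k\le d$, whatever the number of inputs.

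By induction, Theorem 3 reduces to the one-step inequality
$$r_{n-1}\ge(1-\eta)r,\qquad\eta=\frac{\log(n/(n-1))}{\log n},\qquad n\ge3. \tag{3}$$
In particular, repeatedly deleting the point whose removal costs least achieves the bound. We fix optimal weights $\boldsymbol\alpha$ and assume that they are all positive, since otherwise $r_{n-1}=r$. One elementary fact is used several times.

**Lemma 2.** *Let $K$ be continuous on $[0,s]$, concave on $[0,s_0]$ and convex on $[s_0,s]$, where $0\le s_0\le s$. If $K(0)\ge0$, $K(s)\ge0$ and $K'(s)\le0$, then $K\ge0$.*

*Proof.* On $[s_0,s]$ the function is nonincreasing, hence nonnegative. On $[0,s_0]$ it is concave with nonnegative end values. □

### 4.1 Three points

Write $J_t(\mathbf x,\mathbf x')=tG(\mathbf x)+(1-t)G(\mathbf x')-G(t\mathbf x+(1-t)\mathbf x')$ and $\gamma(s,t)=s+t+2\log_2(3/2)$.

**Lemma 3.** *For $s,t\in[0.168,0.416]$ there is $\rho\in(0,1)$ such that, for all $\mathbf x,\mathbf x'$,*
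$$J_s(\mathbf x,\mathbf x')+J_t(\mathbf x',\mathbf x)\le\gamma(s,t)\,J_\rho(\mathbf x,\mathbf x').$$

*Proof.* Let $h(t)=-t\log t$ and $\rho=\frac12+\theta(s-t)$, where
$$\theta=\frac{\frac12\log2+1-\log3}{\gamma(\frac13,\frac13)(1-\log2)}=0.4399\ldots$$
We first show that $H(s,t)=\gamma h(\rho)-h(s)-h(1-t)$ is nonnegative on the square. Substitution shows that $H$ and its gradient vanish at $(\frac13,\frac13)$. Its Hessian is $\mathrm{diag}(d_1,d_2)-A\,(1,-1)^T(1,-1)$, where
$$d_1=\frac1s-B,\qquad d_2=\frac1{1-t}+B,\qquad A=\frac{\gamma\theta^2}\rho,\qquad B=2\theta(1+\log\rho).$$
On the square, $0.39\le\rho\le0.61$, $0<B<0.446$ and $A\le0.388/\rho$. Hence $0<1/d_1\le s+0.095$ and $0<1/d_2\le1-t$, so
$$A\Big(\frac1{d_1}+\frac1{d_2}\Big)\le\frac{0.388\,(1.095+s-t)}{\frac12+\theta(s-t)}<1 .$$
By Cauchy-Schwarz the Hessian is positive semidefinite. Thus $H\ge0$.

By separability and homogeneity, it suffices to prove the Lemma for the scalars $x=p/\rho$ and $x'=(1-p)/(1-\rho)$, with $p\in[0,1]$. Let $K(p)=(\gamma J_\rho-J_s-J_{1-t})(x,x')$. Then
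$$K(\rho)=K'(\rho)=0,\qquad K(1)=\frac{H(s,t)}\rho\ge0,\qquad K(0)=\frac{H(t,s)}{1-\rho}\ge0,$$
and
$$p(1-p)K''(p)=\gamma-\sum_{q=s,\,1-t}\frac{q(1-q)}{\rho(1-\rho)\,(qx+(1-q)x')}.$$
The right side is concave in $p$, so $\{K''\ge0\}$ is an interval. It contains $\rho$: otherwise $K$ would be strictly concave on one whole side of $\rho$, and negative at that end. Lemma 2 now applies on each side of $\rho$. □

We can now prove (3) for $n=3$. Split $J(\boldsymbol\alpha)$ into $J_{\alpha_i}(\mathbf x_i,\mathbf y^{(i)})$ plus $1-\alpha_i$ times a dual value of the other two points. Since KL is jointly convex, $J_t$ is convex in its second argument. Therefore
$$r\le\sum_{j\ne i}\frac{\alpha_j}{1-\alpha_i}J_{\alpha_i}(\mathbf x_i,\mathbf x_j)+(1-\alpha_i)r_2 . \tag{4}$$
If some $\alpha_i\ge0.416$, this gives $r\le(2-\alpha_i)r_2\le r_2\log_23$.

Otherwise all weights lie in $[0.168,0.416]$. Multiply (4) by $\alpha_i(1-\alpha_i)$ and sum over $i$:
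$$\sum_{i<j}\alpha_i\alpha_j\Big[2r-(2-\alpha_i-\alpha_j)r_2-J_{\alpha_i}(\mathbf x_i,\mathbf x_j)-J_{\alpha_j}(\mathbf x_j,\mathbf x_i)\Big]\le0 .$$
By Lemma 3 each bracket is at least $2r-2r_2\log_23$. So $r\le r_2\log_23$, which is (3).

### 4.2 Four points or more

Let $n\ge4$ and $m=n-1$. We look for an index with $L_i\le\eta r$. Put $p_{ij}=\alpha_ix_{ij}/y_j$, so that $\sum_ip_{ij}=1$ for each $j$. Given a weight $\alpha$ and coefficients $u,w\ge0$, define
$$\psi(p)=u\,\varphi\Big(\frac p\alpha\Big)-w\,\varphi\Big(\frac{1-p}{1-\alpha}\Big).$$
For $\alpha=\alpha_i$, Lemma 1 gives
$$\sum_jy_j\,\psi(p_{ij})=ur-wL_i . \tag{5}$$
Moreover $\psi(\alpha)=\psi'(\alpha)=0$, and
$$p\,\psi''(p)=\frac u\alpha-\frac{w}{1-\alpha}\cdot\frac p{1-p},$$
so $\psi$ is convex and then concave.

The plan is to place one function $\chi$ below all $n$ functions $\psi$, with $\sum_i\chi(p_i)\ge0$ on the simplex. The coefficients will keep $u-\eta w$ below a fixed multiple of $\alpha-1/n$. The unknown weights then cancel when we sum over $i$.

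Let $\ell=\log n$ and $\lambda=\log(n/m)$, so that $\eta=\lambda/\ell$. Let
$$X(\alpha)=\varphi\Big(\frac1{1-\alpha}\Big),\qquad Y(\alpha)=\varphi\Big(\frac1\alpha\Big),\qquad Z=XY.$$
A subscript $0$ denotes the value at $\alpha=1/n$. We set
$$a=\frac{0.72}n,\qquad z=ma,\qquad b=1-z,\qquad g=-\log(1-z)-z,$$
$$c=\frac{n^3\lambda}{m(1-Z_0)},\qquad\bar\alpha=\frac1n+\frac1c,\qquad\kappa=\frac1a\Big(1+\frac g{m\bar\alpha}\Big),$$
$$\Lambda(\alpha)=1-c\Big(\alpha-\frac1n\Big),\qquad R(\alpha)=\frac\alpha{1-\alpha}\cdot\frac{\log((1-\alpha)/z)}{\log(b/\alpha)}.$$
Note that $\Lambda(\bar\alpha)=0$. The following one-variable estimates are proved in Subsection 4.3.

**Lemma 4.** *For $n\ge4$ we have $1/n<\bar\alpha<b$, and*

(a) $\eta Y(a)\ge1$;

(b) $\kappa\bar\alpha\ge z/(1-z)$.

*Furthermore, on $[a,\bar\alpha]$,*

(c) $X<\eta$ *and* $\Lambda R+(1-\Lambda)X\le\eta$;

(d) $\Lambda(1-Z)\le(m+Y)(\eta-X)$;

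(e) $\Lambda X\le(\kappa\alpha-1)(\eta-X)$.

Define $\Psi$ to vanish on $[a,\infty)$, with $\Psi'(a)=0$ and
$$\Psi''(p)=\frac\kappa p-\frac m{\bar\alpha(1-mp)}\qquad(0<p<a).$$
By (b), $\Psi$ is convex, hence nonnegative and nonincreasing. Also
$$\Psi(0)=\int_0^ap\,\Psi''(p)\,dp=\kappa a-\frac g{m\bar\alpha}=1 .$$
The common lower bound is
$$\chi(p)=\Psi(p)-m\,\Psi\Big(\frac{1-p}m\Big).$$
Its first term vanishes for $p\ge a$, and its second for $p\le b$. It satisfies an inequality of Popoviciu type.

**Lemma 5.** *For every probability vector $(p_1,\dots,p_n)$, we have $\sum_i\chi(p_i)\ge0$.*

*Proof.* The function $\omega(t)=\Psi(a-t)$ is convex and nondecreasing, with $\omega(0)=0$. Let $I=\{i:p_i>b\}$, which we may assume nonempty. Since $ma+b=1$,
$$\sum_{i\notin I}(a-p_i)=(|I|-1)(b-a)+\sum_{i\in I}(p_i-b)\ge\sum_{i\in I}(p_i-b).$$
At most $m$ indices lie outside $I$. Padding with zeros, Jensen's inequality and then superadditivity of $\omega$ give
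$$\sum_{i\notin I}\Psi(p_i)\ge m\,\omega\Big(\sum_{i\in I}\frac{p_i-b}m\Big)\ge m\sum_{i\in I}\omega\Big(\frac{p_i-b}m\Big)=m\sum_{i\in I}\Psi\Big(\frac{1-p_i}m\Big).\qquad\square$$

**Lemma 6.** *For each $\alpha\in[a,1)$ there are $u,w\ge0$ such that $\psi\ge\chi$ on $[0,1]$ and $u-\eta w\le c(\alpha-1/n)$. If $\alpha\le1/n$, one can take $w>0$.*

*Proof.* For $\alpha\ge\bar\alpha$, take $u=1$ and $w=0$. For $\alpha<\bar\alpha$, take
$$w=\frac\Lambda{\eta-X}>0,\qquad u=1+wX,$$
so that $u-\eta w=1-\Lambda$. In both cases $u-\eta w\le c(\alpha-1/n)$ and $\psi(0)=1$. Also $u/\alpha\le\kappa$, by $\kappa a>1$ in the first case and by (e) in the second. Put $v=w/(1-\alpha)$.

*The interval $[a,b]$.* We claim that $\psi\ge0$ on $[0,b]$ and $\psi'(a)\le0$. This is clear if $w=0$. If $w>0$, then (c) says that $u\ge wR$, which is equivalent to $\psi'(b)\ge0$. Since $\psi'(\alpha)=0$ and $\alpha<b$, the point $\alpha$ lies in the convex part of $\psi$. Hence $\psi'\le0$ on $(0,\alpha]$. Since $\psi'$ increases and then decreases, $\psi'\ge0$ on $[\alpha,b]$. The claim follows, and $\chi=0$ on $[a,b]$.

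*The interval $[0,a]$.* For $K=\psi-\Psi$,
$$pK''(p)=\Big(\frac u\alpha-\kappa\Big)+\frac p{1-mp}\Big(\frac m{\bar\alpha}-v\,\frac{1-mp}{1-p}\Big).$$
The first bracket is nonpositive and the second is nondecreasing. So once $K''$ is positive, it stays positive. As $K(0)=0$, $K(a)\ge0$ and $K'(a)\le0$, Lemma 2 gives $K\ge0$.

*The interval $[b,1]$.* If $w=0$, then $\psi\ge0\ge\chi$. Otherwise let $K(\sigma)=\psi(1-\sigma)+m\Psi(\sigma/m)$ on $[0,z]$. Then
$$\sigma K''(\sigma)=\kappa-v+\Big(\frac u\alpha-\frac1{\bar\alpha}\Big)\frac\sigma{1-\sigma},$$
which is nondecreasing because $u\ge1$ and $\alpha<\bar\alpha$. We have $K(z)=\psi(b)\ge0$ and $K'(z)=-\psi'(b)\le0$. Finally $K(0)=m+Y-w(1-Z)\ge0$ by (d). Lemma 2 applies again. □

*Proof of Theorem 3.* It remains to prove (3) for $n\ge4$.

Suppose first that some $\alpha_i\le a$. Take $\alpha=\alpha_i$, $u=1$ and $w=Y(\alpha)$, so that $\psi(1)=0$. Lemma 2, read from $1$ towards $\alpha$, gives $\psi\ge0$ on $[\alpha,1]$. This forces $\psi''(\alpha)\ge0$, so $\psi$ is convex and nonnegative on $[0,\alpha]$ as well. By (5) and (a), and since $Y$ is decreasing, $L_i\le r/Y(\alpha_i)\le\eta r$.

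Otherwise, let $u_i,w_i,\psi_i$ be given by Lemma 6 for $\alpha_i$. By Lemma 5 and (5),
$$0\le\sum_jy_j\sum_i\chi(p_{ij})\le\sum_i\sum_jy_j\,\psi_i(p_{ij})=\sum_i(u_ir-w_iL_i).$$
Moreover $\sum_i(u_i-\eta w_i)\le c\sum_i(\alpha_i-1/n)=0$. Hence $\sum_iw_i(L_i-\eta r)\le0$. Some weight is at most $1/n$, so the $w_i$ are not all zero, and some $L_i\le\eta r$. In both cases (1) yields (3). □

### 4.3 Proof of Lemma 4

All decimals below come from evaluating the displayed elementary functions.

The power series of $X$ starts at $\alpha^2$ and has positive coefficients. The function
$$\frac{\varphi(1+t)}{t^2}=\int_0^1\frac{1-s}{1+st}\,ds$$
is decreasing, and at most $1/2$ for $t\ge0$. As $n$ grows, $n\lambda$ decreases to $1$ and $m\lambda$ increases. It follows that
$$Z_0\le\frac{\varphi(1+m)}{2m^2}\le\frac{\varphi(4)}{18}<0.1414,\qquad n<c<1.8n,\qquad\frac{1.555}n<\bar\alpha<\frac2n .$$
For $n\ge5$ we have $2/n<b$, and for $n=4$ we have $\bar\alpha<0.393<b=0.46$. We also note that
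$$X(x/n)/\eta\ \text{ decreases in } n\ge5,\ \text{ for each fixed } x\in(0,2]. \tag{6}$$
Indeed, it is the product of $n^2X(x/n)$, $\ell m/n^2$ and $1/(m\lambda)$, which all decrease.

**(a)** Since $1/\lambda\le n-\frac12$,
$$Y(a)-1/\eta\ge(0.388n+0.5)\,\ell-0.933n+1 .$$
The right side exceeds $0.11$ at $n=4$, and it increases for $n\ge4$.

**(b)** The ratio $g/z$ increases with $z$, and $0.54\le z<0.72$. Hence
$$\kappa\bar\alpha=\frac{\bar\alpha}a+\frac gz>2.159+0.438>\frac{0.72}{0.28}>\frac z{1-z}.$$

**(c)** Let $M(s,t)=(s-t)/\log(s/t)$ be the logarithmic mean. Then
$$R(\alpha)=\frac{\alpha M(\alpha,b)}{(1-\alpha)M(1-\alpha,z)}=\frac1{1-\alpha}\int_0^1\alpha^{1+s}b^{1-s}\,ds\int_0^1\frac{ds}{s(1-\alpha)+(1-s)z}.$$
Each of the three factors is nonnegative, increasing and convex. So $R$ is increasing and convex, with $R(0)=0$. Table 2 bounds $R$ and $X$ at both ends of $[1/n,\bar\alpha]$. Its last column shows that $X<\eta$.

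| $n$ | $\eta$ | $\bar\alpha$ | $R_0/\eta\le A_0$ | $R(\bar\alpha)/\eta\le A_1$ | $X_0/\eta\le B_0$ | $X(\bar\alpha)/\eta\le B_1$ |
|---|---|---|---|---|---|---|
| 4 | 0.207519 | 0.392104 | 0.866 | 2.306 | 0.243 | 0.838 |
| 5 | 0.138647 | 0.326615 | 0.789 | 2.095 | 0.209 | 0.738 |
| 6 | 0.101756 | 0.279914 | 0.738 | 1.953 | 0.185 | 0.662 |
| 7 | 0.079218 | 0.244940 | 0.702 | 1.850 | 0.167 | 0.603 |
| $\ge8$ | | $<2/n$ | 0.674 | 2.330 | 0.152 | 0.783 |

**Table 2.** Approximate values of $\eta$ and $\bar\alpha$, and the upper bounds $A_0,A_1,B_0,B_1$.

Only the last row needs an argument. Its entries $B_0$ and $B_1$ follow from (6) at $n=8$, with $x=1$ and $x=2$. Next,
$$\frac{R_0}\eta=\frac{\log(1/0.72)}{m\lambda}\cdot\frac{\ell}{\log(0.28e^\ell+0.72)}$$
decreases in $n$, because the last denominator is convex in $\ell$ and vanishes at $\ell=0$. Its value at $n=8$ gives $A_0$. Finally,
$$\frac{R(\bar\alpha)}\eta\le\frac{R(2/n)}\eta=\frac{2\,\ell\,M(2/n,b)}{(n-2)\lambda\,M(1-2/n,z)}.$$
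The denominator increases with $n$ and exceeds $0.551$ at $n=8$. So $A_1$ follows once we know that $\ell M(2/n,b)\le0.64$, that is,
$$0.64\log(0.14n+0.36)-(0.28-1.28/n)\,\ell\ge0 .$$
This holds at $n=8$. The derivative of the left side, multiplied by $n$, is
$$\frac{0.0896\,n}{0.14n+0.36}-0.28-\frac{1.28(\ell-1)}n,$$
which exceeds $0.03$ at $n=8$ and increases from there.

We now bound $Q=(\Lambda R+(1-\Lambda)X)/\eta$. On $[a,1/n]$ we have $\Lambda\ge1$, and $R\le n\alpha R_0$ by convexity. Hence
$$Q\le A_0\,n\alpha\Lambda\le A_0\frac{(1+c/n)^2}{4c/n}\le0.866\cdot1.09<1 .$$
On $[1/n,\bar\alpha]$, put $t=1-\Lambda\in[0,1]$ and bound $R$ and $X$ by their chords:
$$1-Q\ge(1-A_0)(1-t)^2-(A_1+B_0-2)\,t(1-t)+(1-B_1)t^2 .$$
This is nonnegative if $A_1+B_0-2\le2\sqrt{(1-A_0)(1-B_1)}$, which holds in every row with $n\ge5$.

For $n=4$ we use two chords. At $t=\frac12$ we have $R/\eta\le1.451$ and $X/\eta\le0.470$. Therefore
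$$Q\le0.866+0.547t-0.716t^2\quad(t\le\tfrac12),\qquad Q\le0.596+1.216t-0.974t^2\quad(t\ge\tfrac12).$$
Both quadratics stay below $0.98$.

**(d)** Let $\delta=\alpha-1/n$. Since $\eta(m+Y_0)=n\lambda=1+mX_0$, the right side of (d) minus its left side equals
$$E=\eta(Y-Y_0)-m(X-X_0)+c\delta(1-Z).$$
We use the identity $\varphi(t)=\varphi(t_0)+(t-t_0)\log t_0+t_0\,\varphi(t/t_0)$. With $t_0=n$ it gives
$$Y-Y_0\ge-n^2\ell\,\delta+n^2\ell\,\delta^2/\alpha .$$
With $t_0=n/m$ and $\nu=1/(1-\bar\alpha)$, it gives
$$X-X_0\le\frac{n^2\lambda}{m^2}\,\delta+\Big(\frac{n\nu^2}{2m}+\frac{n^2\lambda\nu}{m^2}\Big)\delta^2$$
at $\alpha=\bar\alpha$. The same bound holds for smaller $\alpha$, because $X''$ is increasing, and hence so is $(X-X_0-X_0'\delta)/\delta^2$.

Next, with $\tau=\alpha/(1-\alpha)$,
$$\frac Z\alpha=\frac{\varphi(1+\tau)}{\tau^2}\sum_{j\ge2}\frac{(1-\alpha)^{j-2}}j$$
is decreasing in $\alpha$. This implies $\delta(Z-Z_0)\le nZ_0\delta^2$. When these three bounds are inserted in $E$, the terms linear in $\delta$ cancel by the choice of $c$. What remains is
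$$E\ge n^2\delta^2\Big(\frac\lambda{\bar\alpha}-\frac{\nu^2}{2n}-\frac{\lambda\nu}m-\frac cnZ_0\Big).$$
The bracket is positive in all cases:

- for $n=4$ it is at least $0.733-0.339-0.158-0.225$;
- for $n=5$ it is at least $0.683-0.221-0.083-0.255$;
- for $n\ge6$, where $\bar\alpha<2/n$ and $\nu<3/2$, it is at least $0.5-0.1875-0.055-0.255$.

**(e)** We have $\kappa a-1=(g/z)(a/\bar\alpha)$. This exceeds $0.2$ for $n=4$. For $n\ge5$ we have $z\ge0.576$, and it exceeds $0.489\cdot0.36>0.176$. In particular, $\kappa>1.63n>0.9c$.

Inequality (e) reads $Xf\le\eta(\kappa\alpha-1)$, where $f(\alpha)=c/n+(\kappa-c)\alpha$. Since $0\le X'\le\alpha X''$ and $\alpha<2/n$,
$$(Xf)''=X''f+2(\kappa-c)X'\ge X''\,(c/n-0.3\,c\alpha)>0 .$$
So it suffices to check (e) at the two endpoints. At $\bar\alpha$ it holds because $\Lambda=0$ and $X<\eta$. At $a$ we must compare $\Lambda X/(\eta-X)$ with $\kappa a-1$. For $n=4$ this ratio is below $0.182$. For $n\ge5$, (6) gives $X(a)/\eta<0.097$, and $\Lambda(a)<1.504$, so the ratio is below $0.162$. □

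## 5 Conclusion

For the divergences of Table 1, we have found exactly how much of the radius a given number of support points can be guaranteed to certify. The small supports observed in [11] persist in the worst case for power means, with a larger power of $1/\varepsilon$. They do not persist for Itakura-Saito or KL. For KL, the side on which the center is placed makes the difference between a linear number of points and $n^{1-\varepsilon}$.

Without separability, even Theorem 1 fails. Take $G(\mathbf x)=\delta\|\mathbf x\|_2^2-(x_1\cdots x_n)^{1/n}$ and the $n$ unit vectors. Then $J(\boldsymbol\alpha)=(\alpha_1\cdots\alpha_n)^{1/n}+\delta(1-\|\boldsymbol\alpha\|_2^2)$, so $r\ge1/n$ while $r_{n-1}\le\delta$.

We leave two questions open. The first is whether the constant in Theorem 2 can be raised, for each fixed $n$, to $(1-k^{1-q})/(1-n^{1-q})$. This is Henk's inequality at $q=2$, and it becomes Theorem 3 as $q\to1$. The second is whether Corollary 1 holds for the Holevo capacity of quantum states.
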